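\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tO}{\widetilde{O}}

\title{Simulated Annealing as Scaling Limit of the Bouncy Particle Sampler and an Exponential Separation from Randomized Hamiltonian Monte Carlo}
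\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bouncy Particle Sampler (BPS) is a piecewise deterministic Markov process used for Monte Carlo sampling. When the dimension $d$ is large and the refreshment rate is of order one, its coordinates behave in stationarity like those of Randomized Hamiltonian Monte Carlo (RHMC). We ask whether the two processes are also caught by the same metastable states, and we show that they are not. BPS has no temperature parameter, but from an overdispersed start it performs simulated annealing. It follows the tempered distributions on an explicit schedule and avoids any given event that is exponentially unlikely for them. We prove this for smooth non-convex potentials in the mean-field scaling whose tempered distributions satisfy a log-Sobolev inequality up to an exponentially small remainder. Such targets can have an exponentially small spectral gap. Nevertheless BPS converges in total variation after $O(d\log d)$ refreshments, which is optimal up to the logarithm. The same class contains targets on which RHMC, with the same start and the same refreshment rate, needs exponential time.
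\end{abstract}

{\small Keywords:} Bouncy particle sampler; Randomized Hamiltonian Monte Carlo; Simulated annealing; Metastability; Weak log-Sobolev inequality.

\section{Introduction}

Suppose that samples are needed from a density $\pi\propto e^{-U}$ on $\R^d$, where $d$ is large and $U$ is not convex. A Markov chain Monte Carlo method started far from equilibrium may then enter a region which has negligible probability but takes exponentially long to leave. A standard remedy is simulated annealing, in which one targets $e^{-\beta U}$ and raises $\beta$ slowly to one.

The Bouncy Particle Sampler (BPS) \cite{PdW,BVD} is a time-homogeneous method. It moves along straight lines, reflects its velocity off the level sets of $U$, and redraws the velocity at a constant rate $\lambda$. Explicit $L^2$ convergence rates under a Poincar\'e inequality were obtained in \cite{ADNR,LW}, and under weak Poincar\'e inequalities in \cite{ADW}. Entropy estimates and query bounds are the subject of the recent papers \cite{LL1,LL2}.

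Scaling limits give a complementary picture. Deligiannidis, Paulin, Bouchard-C\^ot\'e and Doucet \cite{DPBD} consider a stationary BPS with fixed $\lambda$ on strongly log-concave targets. They identify Randomized Hamiltonian Monte Carlo (RHMC) \cite{BS} as the limit of its first coordinate and velocity, and they use the mixing rate of RHMC to tune $\lambda$. With this tuning the log-density mixes much more slowly than the coordinates. Its slow motion is analysed for Gaussian targets in \cite{BKR,SK}, and is usually regarded as the main weakness of BPS.

Since the coordinates of BPS imitate RHMC, it is natural to ask: \emph{does BPS fall into the same traps as its scaling limit?} We show that it does not, and that the reason is the slow log-density. Started from $\pi_{\beta_0}\propto e^{-\beta_0U}$ with $\beta_0<1$, BPS loses energy of order one per refreshment, out of an excess of order $d$. The other macroscopic quantities have time to adjust, so the process passes through the tempered distributions one after another. RHMC loses a fixed fraction of its excess energy per refreshment, and in general leaves the tempered family at once.

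We prove three results. Theorem~\ref{thm:anneal} states that after $k$ refreshments BPS cannot be told apart from $\pi_{\beta_k}$ by any exponentially unlikely event, for an explicit schedule $\beta_k$. Theorem~\ref{thm:mix} gives convergence in total variation after $O(d\log d)$ refreshments. Apart from smoothness and growth conditions, both results assume only a weak log-Sobolev inequality along the tempered family. This allows metastable states, provided that they carry exponentially small mass at every temperature. Theorem~\ref{thm:sep} gives targets in this class on which RHMC needs time $e^{cd}$.

The rates of \cite{ADNR,LW,ADW} cannot give Theorem~\ref{thm:mix}. Neither can any other bound that depends on the initial law only through the size of its density or its entropy. Indeed, on the targets of Theorem~\ref{thm:sep} BPS itself is trapped from some initial laws that are warmer than ours; see Remark~\ref{rem:warm}.

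The closest result in spirit is that of Huang, Mohanty, Rajaraman and Wu \cite{HMRW}. They prove that Langevin dynamics with an imposed annealing schedule samples efficiently under weak Poincar\'e inequalities along the tempered family. We borrow the form of our hypothesis from them. Piecewise deterministic samplers with an imposed or auxiliary temperature appear in \cite{Mon,SSCF}. In the present paper the algorithm is unmodified, and the annealing is the conclusion. Transient scaling limits go back to \cite{CRR}. For BPS they are studied in \cite{ABKR}, in a low-temperature limit in fixed dimension.

Section~\ref{sec:main} states the results and outlines the main argument. Sections~\ref{sec:anneal}--\ref{sec:sep} contain the proofs, and the Appendix collects estimates on the tempered distributions.

\section{Main results}\label{sec:main}

\subsection{Notation}
We write $|x|$ and $(x,v)$ for the Euclidean norm and inner product, and $t_+=\max\{t,0\}$. The norm of a matrix or of a higher derivative is its operator norm as a multilinear map. For a probability measure $\mu$ and $h\ge0$, let $\Ent_\mu(h)=\mu(h\log h)-\mu(h)\log\mu(h)$. We identify measures with their densities, and $\psi$ is the standard Gaussian law on $\R^d$. For $\beta>0$ set
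\[
\pi_\beta=e^{-\beta U}/\mathsf Z_\beta,\qquad \pi=\pi_1,\qquad \bar U(\beta)=\pi_\beta(U),
\]
where $\mathsf Z_\beta$ is the normalising constant. Then $\bar U'(\beta)=-\Var_{\pi_\beta}(U)$.

The potential $U$ depends on $d$. All limits are as $d\to\infty$, and all estimates are for $d$ large. The positive constants $c,C$ may change from line to line. They depend only on $\lambda$, $\beta_0$ and the constants in the assumptions, unless a subscript shows a further dependence. We put $\ell=\log d$, and $\tO(\cdot)$ hides powers of $\ell$.

\subsection{The Bouncy Particle Sampler}
Let $Z_t=(X_t,V_t)$ be the process on $\R^{2d}$ with generator
\[
Lf(x,v)=(v,\nabla_xf)+(v,\nabla U)_+\,[f(x,R_xv)-f(x,v)],\qquad
R_xv=v-2\frac{(v,\nabla U(x))}{|\nabla U(x)|^2}\nabla U(x).
\]
Its speed $|V_t|$ is constant and it preserves $\pi\otimes\psi$. In stationarity, $(X_t,V_t)_{t\le T}$ has the same law as the right-continuous version of $(X_{T-t},-V_{T-t})_{t\le T}$; see \cite{BVD,AL}.

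BPS follows this process and replaces the velocity by an independent draw from $\psi$ at the times of a Poisson process of rate $\lambda>0$. The rate $\lambda$ does not depend on $d$. We write $Y_k$ for the position at the $k$-th refreshment, and we call the trajectory from $Y_k$ to $Y_{k+1}$ \emph{step} $k$. The chain $(Y_k)$ has kernel
\[
Kf(x)=K_\lambda f(x)=\E_x f(X_\tau).
\]
Here, under $\P_x$, we have $X_0=x$ and $V_0\sim\psi$, and $\tau$ is an independent exponential time of rate $\lambda$. By time reversal, $K$ is self-adjoint on $L^2(\pi)$. We write $\E_\mu=\int\E_x\,\mu(dx)$, and $\E_z$ when $Z_0=z\in\R^{2d}$ is fixed.

\subsection{Randomized Hamiltonian Monte Carlo}
RHMC has the same refreshments, and between them it follows $\dot x=v$, $\dot v=-\nabla U(x)$. It also preserves $\pi\otimes\psi$. For both processes we thus use full refreshment, which is the case $\alpha=0$ in the notation of \cite{DPBD}. The limit theorem there is stated for $0<\alpha<1$. It motivates our question but is not used in the proofs.

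\subsection{Main results}
\subsubsection{Simulated Annealing as Scaling Limit of BPS}
Fix $\beta_0\in(0,1)$. The positive constants $m,M,c_*,C_*$ below do not depend on $d$.

\begin{assumption}\label{ass:smooth}
The potential $U\in C^4(\R^d)$ attains its minimum $U(0)=0$ at the origin, and for all $x$
\[
U(x)\ge m|x|^2-Md,\qquad \|\nabla^kU(x)\|\le Md^{1-k/2}\quad(k=2,3,4).
\]
\end{assumption}

\begin{assumption}\label{ass:lsi}
For all $\beta\in[\beta_0/2,2]$ and all bounded $f\in H^1(\pi_\beta)$,
\[
\Ent_{\pi_\beta}(f^2)\le C_*\,\pi_\beta(|\nabla f|^2)+e^{-c_*d}\|f\|_\infty^2 .
\]
\end{assumption}

\begin{remark}
The derivative bounds say that $U(x)=d\,u(x/\sqrt d)$, where $u$ has bounded derivatives of orders two to four. This is the usual mean-field scaling. It allows non-convex potentials with no symmetry, but it excludes products of a fixed non-Gaussian density. Assumption~\ref{ass:lsi} is a weak log-Sobolev inequality of the type introduced in \cite{CGG}. Its remainder allows an exponentially small spectral gap, as Section~\ref{sec:sep} shows.
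\end{remark}

Define the schedule $(\beta_t)_{t\ge0}$, started from $\beta_0$, by
\begin{equation}\label{eq:schedule}
\frac{d}{dt}\bar U(\beta_t)=-\frac12\Big(\frac1{\beta_t}-1\Big).
\end{equation}
This is Newton's law of cooling: the energy lost per refreshment is half the excess temperature. Since $\Var_{\pi_\beta}(U)$ is of order $d$ (Lemma~\ref{lem:var}),
\begin{equation}\label{eq:rate}
(1-\beta_0)e^{-Ct/d}\le1-\beta_t\le e^{-ct/d}.
\end{equation}

\begin{theorem}\label{thm:anneal}
Suppose that Assumptions~\ref{ass:smooth} and~\ref{ass:lsi} hold and that BPS starts from $\pi_{\beta_0}\otimes\psi$. Fix $N,\varepsilon>0$, and let $B_k\subset\R^d$ be any Borel sets with $\pi_{\beta_k}(B_k)\le e^{-\varepsilon d}$. Then
\[
\P\big(Y_k\in B_k\text{ for some }k\le Nd\big)\to0 .
\]
Moreover, $\max_{k\le Nd}|U(Y_k)-\bar U(\beta_k)|/d\to0$ in probability.
\end{theorem}

\begin{remark}
The initial law may be replaced by any law within $o(1)$ of it in total variation. If $U$ is quadratic outside a ball of radius $O(\sqrt d)$ and $\beta_0$ is small, an overdispersed Gaussian will do.
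\end{remark}

\paragraph{Sketch of Proof.}
Let $\theta(x)=\Delta U(x)/|\nabla U(x)|^2$ be the configurational inverse temperature; compare \cite{Rugh}. Let $b(x)$ be the inverse temperature at which $U(x)$ is the mean energy. The two agree at typical points of every $\pi_\beta$.

Between refreshments, the minimum of $U$ along the current line of flight is almost conserved. Hence one step changes $U$ by about $\xi'^2/2-\xi^2/(2\theta)$, up to a telescoping term, where $\xi,\xi'$ are independent standard Gaussians. When $\theta=b$ this gives \eqref{eq:schedule}. It also shows that the measure $\nu=\max_\beta\pi_\beta$ is almost invariant, and that mass can build up relative to $\nu$ only where $\theta>b$. We call such points \emph{supercooled}.

Concentration alone does not exclude them. An excess $\theta-b=\eta$ has probability $e^{-c\eta^2d}$, but could produce a growth $e^{C\eta d}$ over $d$ steps. We therefore show that BPS leaves supercooled states at once. Assumption~\ref{ass:lsi} provides a vector field $w$, tangent to the level sets, with $|w|\le C\sqrt d$ and $\dv w\le-cd$ at such states. The quantity $(v,w(x))$ is not affected by bounces and decreases at speed $cd$, whereas its stationary size is $\sqrt d$. So correlations at these states are lost in a time of order $d^{-1/2}$. Bochner's theorem transfers this short-time fact to a whole step. It follows that $K$, killed on an unlikely event, has norm close to one on an $L^2$ space equivalent to $L^2(\nu)$.

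\subsubsection{Convergence Rates without a Spectral Gap}

\begin{theorem}\label{thm:mix}
Under the hypotheses of Theorem~\ref{thm:anneal} there is a constant $C$ such that, for $k_d=\lceil Cd\log d\rceil$,
\[
\sup_{k\ge k_d}\|\mathrm{Law}(Y_k)-\pi\|_{\rm TV}\to0 .
\]
With probability tending to one, the first $k_d$ steps contain $O(d^{3/2}\log^2d)$ bounces. Conversely, $\|\mathrm{Law}(Y_{Nd})-\pi\|_{\rm TV}\to1$ for every fixed integer $N$.
\end{theorem}

\subsubsection{Exponential Separation from RHMC}

\begin{theorem}\label{thm:sep}
Let $\beta_0,\varepsilon\in(0,1)$ and $0<\lambda_1<\lambda_2<\infty$. There are potentials $U$, defined for even $d$ and satisfying Assumptions~\ref{ass:smooth} and~\ref{ass:lsi}, sets $\Omega\subset\R^d$ with $\pi(\Omega)\to0$, and a constant $c>0$ with the following property. For every $\lambda\in[\lambda_1,\lambda_2]$, RHMC started from $\pi_{\beta_0}\otimes\psi$ satisfies
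\[
\liminf_{d\to\infty}\P\big(\text{the position lies in $\Omega$ from the first refreshment until time }e^{cd}\big)\ge1-\varepsilon .
\]
For every other fixed $\lambda>0$ the lower limit is positive.
\end{theorem}

On these targets Theorem~\ref{thm:mix} applies to BPS for every fixed $\lambda$.

\begin{remark}\label{rem:warm}
The proof of Theorem~\ref{thm:sep} produces a law supported in $\Omega$ whose density with respect to $\pi$ is exponentially smaller than the typical value of $\pi_{\beta_0}/\pi$ under $\pi_{\beta_0}$. The argument which shows that this law stays in $\Omega$ uses only stationarity and $\dot x=v$, so it applies to BPS as well. Thus BPS succeeds by never entering the trap.
\end{remark}

\begin{remark}
We make no claim about rates $\lambda$ that vary with $d$, or about partial refreshment. In particular, we do not exclude that RHMC anneals when it is tuned to have very weak friction.
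\end{remark}

\section{Proof of the Annealing Result -- Theorem~\ref{thm:anneal}}\label{sec:anneal}

We first define the reference measure and the sets on which we work. We then prove two estimates for a single step, Lemmas~\ref{lem:mgf} and~\ref{lem:escape}. They are combined in Proposition~\ref{prop:norm}, from which the theorem follows by iteration.

\subsection{The reference measure and the good sets}\label{sec:sets}
Let $b(u)$ be the maximiser of $\beta\mapsto-\beta u-\log\mathsf Z_\beta$ over $[\beta_0,1]$. Thus $b$ is the inverse of $\bar U$ on $[\bar U(1),\bar U(\beta_0)]$, and it is constant on either side of this interval. By Lemma~\ref{lem:var} it is $C/d$-Lipschitz. We abbreviate $b(U(x))$ to $b(x)$ and set
\[
\nu(x)=\max_{\beta\in[\beta_0,1]}\pi_\beta(x),\qquad \rho=\nu/\pi .
\]
The measure $\nu$ is a version of the multicanonical ensemble \cite{BN}. For $\beta\in[\beta_0,1]$,
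\begin{equation}\label{eq:nu}
\log\frac{\nu(x)}{\pi_\beta(x)}=\int_{\bar U(\beta)}^{U(x)}(\beta-b(u))\,du .
\end{equation}
The second derivative of $\beta\mapsto\log\pi_\beta(x)$ is at least $-Cd$. Hence $\nu\le C\sum\pi_\beta$, where the sum runs over a grid of mesh about $d^{-1/2}$ that contains $\beta_0$ and $1$. Therefore
\begin{equation}\label{eq:numax}
\nu(B)\le C\sqrt d\sup_{\beta\in[\beta_0,1]}\pi_\beta(B).
\end{equation}
We call a subset of $\R^d$, or of $\R^{2d}$, \emph{rare with exponent} $c'>0$ if its measure under $\nu$, or under $\nu\otimes\psi$, is at most $e^{-c'd}$ for large $d$.

For $z=(x,v)$ define, wherever the expressions make sense,
\[
g=|\nabla U|^2,\qquad \theta=\Delta U/g,\qquad s=(v,\nabla U),\qquad a=(v,\nabla^2U\,v),\qquad y=s/\sqrt a .
\]
We will often use Bernstein's inequality for Gaussian quadratic forms: if $\|S\|\le M'$, then
\begin{equation}\label{eq:HW}
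\psi\big(|(v,Sv)-\operatorname{tr}S|>t\big)\le2\exp\big(-c_{M'}\min\{t^2/d,\,t\}\big).
\end{equation}

Fix $\eta\in(0,1]$, to be chosen small later, and put $\delta=c_1\eta/2$ with $c_1$ from Lemma~\ref{lem:var}. Let $Q^\beta_t$ be the Langevin semigroup with generator $\Delta-\beta(\nabla U,\nabla)$, and let $T=T(\delta)$ be given by Lemma~\ref{lem:relax}. Let $\mathsf G=d^{-1}\mathbb Z\cap[3\beta_0/4,3/2]$ and $\bar\theta=\lceil d\theta\rceil/d$. With $R$ and $c_0$ from Lemmas~\ref{lem:var} and~\ref{lem:conc}, let $\cG$ be the set of $x$ such that
\[
|x|\le R\sqrt d,\qquad \min\{g,\Delta U\}\ge4c_0d,\qquad \bar\theta(x)\in\mathsf G,\qquad
\big(Q_T^{\bar\theta(x)}U\big)(x)\le\bar U(\bar\theta(x))+\delta d .
\]
In phase space we use the sets
\begin{align*}
\cD&=\{|x|\le2R\sqrt d,\ |v|^2\le2d,\ g\ge c_0d,\ a\ge c_0d,\ |y|\le\ell\},\\
\cD'&=\{x\in\cG,\ |v|^2\le2d,\ a\ge2c_0d,\ |y|\le\ell/2\},\\
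\cB&=\{x\notin\cG\}\cup\{a<2c_0d\}.
\end{align*}

\begin{lemma}\label{lem:rare}
The sets $\cG^c$ and $\cB$ are rare, with an exponent that does not depend on $\eta$.
\end{lemma}
\begin{proof}
Let $\beta\in[\beta_0,1]$ and let $\epsilon>0$ be small. By Lemma~\ref{lem:conc}, outside a set of $\pi_\beta$-measure $e^{-c_\epsilon d}$, the first three conditions in the definition of $\cG$ hold and $|\bar\theta-\beta|\le\epsilon$. On $\{|x|\le R\sqrt d\}$ we have $|\partial_\beta\log\pi_\beta|\le Cd$, so there $\pi_\beta\le e^{C\epsilon d}\pi_{\beta'}$ whenever $|\beta'-\beta|\le\epsilon$. By Lemma~\ref{lem:relax} and a union bound over the values of $\bar\theta$, the last condition removes a further mass of at most $2d\,e^{C\epsilon d-c_*d/2}$. Fix $\epsilon$ with $C\epsilon\le c_*/4$ and apply \eqref{eq:numax}. For $\cB$, use \eqref{eq:HW} in addition.
\end{proof}

\begin{lemma}\label{lem:short}
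Let $Z_0=(x,v)$ with $x\in\cG$ and $|v|^2\le2d$. For $t\le d^{-1/4}$ we have $|X_t|\le2R\sqrt d$, $g(X_t)\ge c_0d$, and
\[
|s(Z_t)|\le|s(Z_0)|+2Mdt,\qquad |V_t-v|\le C\,(|s(Z_0)|+dt)/\sqrt d .
\]
In particular, a path started in $\cD'$ stays in $\cD$ up to time $1/d$.
\end{lemma}
\begin{proof}
The path has length at most $\sqrt{2d}\,t$, which gives the first two claims. Between bounces $\dot s=a$, with $|a|\le2Md$, and a bounce changes only the sign of $s$. This bounds $|s(Z_t)|$. Let $s_i>0$ be the values of $s$ just before the bounces. Then
\[
\sum_i2s_i=s(Z_0)-s(Z_t)+\int_0^ta(Z_u)\,du\le2|s(Z_0)|+4Mdt,
\]
and the $i$-th bounce moves the velocity by $2s_i/\sqrt g$. This bounds $|V_t-v|$. For a start in $\cD'$ and $t\le1/d$, it follows that $|s|$ changes by $O(1)$ and $a$ by $O(\ell\sqrt d)$, which gives the last claim.
\end{proof}

\subsection{An adiabatic invariant}
Let $\sigma=\inf\{t\ge0:Z_t\notin\cD\}$, and define
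\[
j=\log(g/d)-\tfrac12\log(a/d),\qquad \widetilde U=U+j,\qquad J=\widetilde U-y^2/2 .
\]
The function $j$ is bounded on $\cD$. The term $U-y^2/2$ is the minimum of the quadratic approximation of $U$ along the line of flight. The correction $j$ makes $J$ almost conserved even far from equilibrium.

\begin{lemma}\label{lem:mgf}
Uniformly for $z\in\cD$ and for $(\kappa,\gamma)$ in a compact subset of $\R\times(-\infty,1)$,
\[
\E_z\Big[e^{\kappa(J(Z_\tau)-J(z))+\gamma y(Z_\tau)^2/2};\ \tau<\sigma\Big]\le(1-\gamma)^{-1/2}+o(1)\big(1+e^{\gamma y(z)^2/2}\big).
\]
\end{lemma}
\begin{proof}
We use perturbed test functions \cite{PSV}. All estimates are uniform on $\cD$.

\emph{Step 1: the generator on $J$.} Write $[f]=f(x,R_xv)-f(x,v)$, and set
\[
p=(\nabla U,\nabla^2U\,v)/g,\qquad r=\nabla^3U[v,v,v]/a .
\]
By Assumption~\ref{ass:smooth}, the functions $p$ and $r$ are bounded, and so are $(v,\nabla_xp)$ and $(v,\nabla_xr)$. Since $|R_xv-v|=O(\ell)$, we also have $[p],[r]=\tO(d^{-1/2})$. The bounce rate is $\sqrt a\,y_+$. Along the flow,
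\[
(v,\nabla_x\log a)=r,\qquad(v,\nabla_x\log g)=2p,\qquad(v,\nabla_xy)=\sqrt a-yr/2 .
\]
At a bounce $s$ changes sign and $[a]=-4sp+\tO(1)$, so
\[
[\log a]=-\frac{4yp}{\sqrt a}+\tO(d^{-1}),\qquad [y^2]=\frac{4y^3p}{\sqrt a}+\tO(d^{-1}),\qquad y(x,R_xv)=-y+\tO(d^{-1/2}).
\]
Together with $LU=\sqrt a\,y$, these identities give
\begin{equation}\label{eq:LJ}
LJ=\tfrac12r\,(y^2-1)+2p\,(1+y_+^2-y_+^4)+\tO(d^{-1/2}).
\end{equation}

\emph{Step 2: correctors.} Let $\cT\chi(y)=\chi'(y)+y_+(\chi(-y)-\chi(y))$. This is the operator that governs the angular momentum in \cite{BKR}. By Step 1, for $f\in\{1,p,r\}$ and $\chi\in C^1(\R)$,
\begin{equation}\label{eq:corr}
L\big(f\chi(y)/\sqrt a\big)=f\,\cT\chi(y)+\tO(d^{-1/2})\sup_{|t|\le|y|+1/\ell}\big(|\chi(t)|+|\chi'(t)|\big).
\end{equation}
The functions $\chi_1=-|y|^3/6-y/2$ and $\chi_2=2y_+^3+2y$ satisfy $\cT\chi_1=(y^2-1)/2$ and $\cT\chi_2=2(1+y_+^2-y_+^4)$. Put $\widehat J=J-(r\chi_1(y)+p\chi_2(y))/\sqrt a$. By \eqref{eq:LJ} and \eqref{eq:corr}, each of $\widehat J-J$, $[\widehat J]$ and $L\widehat J$ is $\tO(d^{-1/2})$. The bounce rate is $\tO(d^{1/2})$, so a Taylor expansion gives
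\begin{equation}\label{eq:expJ}
Le^{\kappa\widehat J}=\tO(d^{-1/2})\,e^{\kappa\widehat J}.
\end{equation}

Next let $c_\gamma=(1-\gamma)^{-1/2}$ and $q(y)=c_\gamma-e^{\gamma y^2/2}$. The function $q$ is even and has Gaussian mean zero. Define
\[
\chi(y)=\int_0^yq(t)\,dt\quad(y\le0),\qquad
\chi(y)=\chi(-y)-2e^{y^2/2}\int_y^\infty q(t)e^{-t^2/2}\,dt\quad(y>0).
\]
Differentiation shows that $\chi\in C^1$ and $\cT\chi=q$. We have $|\chi|+|\chi'|\le C(1+|y|)(1+e^{\gamma y^2/2})$. Since $q\le c_\gamma$, we also have $\chi\ge-C(1+|y|)$.

\emph{Step 3: a supersolution.} Set
\[
h=e^{\kappa\widehat J}\big(c_\gamma+d^{-1/4}+\lambda\chi(y)/\sqrt a\big).
\]
This function is positive on $\cD$ and at all points reached from $\cD$ by one bounce. We use the product rule $L(f_1f_2)=f_1Lf_2+f_2Lf_1+s_+[f_1][f_2]$ together with \eqref{eq:corr} and \eqref{eq:expJ}. This gives
\[
(\lambda-L)h=\lambda e^{\kappa\widehat J}\Big(e^{\gamma y^2/2}+d^{-1/4}+\tO(d^{-1/2})\big(1+e^{\gamma y^2/2}\big)\Big)\ge(1-o(1))\,\lambda\,e^{\kappa J+\gamma y^2/2}.
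\]
By Dynkin's formula and positivity, $h(z)\ge\E_z\int_0^\sigma e^{-\lambda t}(\lambda-L)h(Z_t)\,dt$. Dividing by $e^{\kappa J(z)}$ proves the lemma.
\end{proof}

We now average over the initial velocity. Let $D=U(X_\tau)-U(X_0)$ and
\[
\cI=\{\tau<\sigma,\ |a(Z_0)-\Delta U(X_0)|\le d^{3/4}\},\qquad
\Phi(\kappa,\theta)=(1-\kappa)^{-1/2}(1+\kappa/\theta)^{-1/2}.
\]
Let $x\in\cG$, so that $\theta(x)\in[\beta_0/2,3/2]$. On $\cI$ we have $y(Z_0)^2=(1+o(1))\xi^2/\theta(x)$, where $\xi=s(Z_0)/\sqrt{g(x)}$ is standard Gaussian. Lemma~\ref{lem:mgf} with $\gamma=\kappa$ therefore gives
\begin{equation}\label{eq:mgf}
\E_x\big[e^{\kappa(\widetilde U(Z_\tau)-\widetilde U(Z_0))};\ \cI\big]\le\Phi(\kappa,\theta(x))+o(1),
\end{equation}
uniformly for $x\in\cG$ and $\kappa\in[-\beta_0/4,1-\beta_0/4]$. Taking $\kappa=\pm\beta_0/4$ in \eqref{eq:mgf}, and $(\kappa,\gamma)=(0,\beta_0/4)$ in the lemma, we obtain
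\begin{equation}\label{eq:tails}
\P_x(\cI,\ |D|>t)\le Ce^{-ct},\qquad\P_x(\cI,\ |y(Z_\tau)|>\ell/2)\le Ce^{-c\ell^2}.
\end{equation}

We call a step \emph{regular} if the event
\[
\cR=\cI\cap\{X_0\in\cG,\ X_\tau\in\cG,\ |D|\le\ell^2\}
\]
occurs. For $B\subset\R^{2d}$ let $q_B(x)=\P_x(Z_\tau\in B,\ |D|\le\ell^2)$. By \eqref{eq:nu} we have $\rho(X_0)\le e^{|D|}\rho(X_\tau)$. Stationarity of $\pi\otimes\psi$ then gives
\begin{equation}\label{eq:qB}
\nu(q_B)\le e^{\ell^2}(\nu\otimes\psi)(B).
\end{equation}

\begin{lemma}\label{lem:kill}
For $x\in\cG$ we have $\P_x(\cR^c)\le Cd\,\big(e^{-c\ell^2}+q_{\cB}(x)\big)$.
\end{lemma}
\begin{proof}
The event $E=\{Z_0\in\cD',\ |a(Z_0)-\Delta U(x)|\le d^{3/4}\}$ has probability at least $1-Ce^{-c\ell^2}$, by \eqref{eq:HW} and the Gaussian tail of $\xi$. On $E$, Lemma~\ref{lem:short} shows that $\sigma\ge1/d$ and that $Z_t\notin\cD'$ for $\sigma-1/d<t<\sigma$. Given the path, $\tau$ falls in this interval with probability at least $(\lambda/d)e^{-\lambda\sigma}$. Hence
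\[
\P_x(E,\ \sigma\le\tau)\le(d/\lambda)\,\P_x(\cI,\ Z_\tau\notin\cD').
\]
On $\cI\setminus\cR$, either $|D|>\ell^2$ or $Z_\tau\notin\cD'$. On $\cI$, the event $Z_\tau\notin\cD'$ implies that $|y(Z_\tau)|>\ell/2$ or $Z_\tau\in\cB$. The claim now follows from \eqref{eq:tails}.
\end{proof}

\subsection{Escape from supercooled states}
For $F\in L^2(\pi)$, the function $t\mapsto\E_\pi[F(X_0)F(X_t)]$ is the continuous autocorrelation of a stationary process. By Bochner's theorem it equals $\int\cos(\omega t)\,m_F(d\omega)$ for a positive measure $m_F$ of mass $\|F\|^2$. Therefore $\langle F,K_\lambda F\rangle=\int\lambda^2(\lambda^2+\omega^2)^{-1}m_F(d\omega)$. As operators on $L^2(\pi)$, it follows that
\begin{equation}\label{eq:mono}
0\preceq K_\lambda\preceq K_{\lambda'}\preceq I\qquad\text{for }\lambda\le\lambda'.
\end{equation}
Define the set of supercooled states by
\[
A=\{x\in\cG:\ b(x)<1,\ \theta(x)>b(x)+\eta\}.
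\]
The next lemma is a virial argument, in the spirit of positive commutator estimates \cite{Mou}.

\begin{lemma}\label{lem:escape}
For fixed $\eta$, the operator $F\mapsto K(\one_AF)$ has norm $o(1)$ on $L^2(\pi)$.
\end{lemma}
\begin{proof}
For $\beta\in\mathsf G$ let
\[
u_\beta=\int_0^TQ^\beta_tU\,dt,\qquad w_\beta=\nabla u_\beta-\frac{(\nabla u_\beta,\nabla U)}{g}\,\nabla U .
\]
By Lemma~\ref{lem:relax} and Assumption~\ref{ass:smooth}, on $\{|x|\le2R\sqrt d,\ g\ge c_0d\}$ we have
\[
|w_\beta|\le C_\eta\sqrt d,\qquad\|\nabla w_\beta\|\le C_\eta,\qquad\|\nabla^2w_\beta\|\le C_\eta/\sqrt d .
\]
On the same set, the gradient of $(\nabla u_\beta,\nabla U)/g$ has norm at most $C_\eta/\sqrt d$.

Let $x\in A$ and $\beta=\bar\theta(x)$. Since $b(x)<1$, we have $U(x)\ge\bar U(b(x))\ge\bar U(\beta)+2\delta d$. Using $|\theta(x)-\beta|\le1/d$, Kolmogorov's equation and the definition of $\cG$, we get
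\begin{equation}\label{eq:div}
\dv w_\beta(x)=\Delta u_\beta-\theta\,(\nabla U,\nabla u_\beta)+O_\eta(1)=Q^\beta_TU(x)-U(x)+O_\eta(1)\le-\delta d+O_\eta(1).
\end{equation}

Let $\cN$ be the set of $(x,v)\in\cG\times\R^d$ for which $|v|^2>2d$, or $|s|>d^{3/4}$, or, for some $\beta\in\mathsf G$,
\[
|(v,w_\beta(x))|>d^{11/20}\qquad\text{or}\qquad|(v,\nabla w_\beta(x)v)-\dv w_\beta(x)|>d^{3/4}.
\]
By Gaussian tail bounds, \eqref{eq:HW} and a union bound, $\epsilon_d:=\sup_{x\in\cG}\psi\{v:(x,v)\in\cN\}\to0$.

Suppose that $X_0\in A$ and $Z_0\notin\cN$, and let $w=w_{\bar\theta(X_0)}$. Since $w$ is orthogonal to $\nabla U$, the quantity $(V_t,w(X_t))$ does not jump at bounces. For $t\le d^{-1/4}$, both the length of the path and $|V_t-V_0|$ are $O(d^{1/4})$, by Lemma~\ref{lem:short}. With \eqref{eq:div} this gives
\[
\frac{d}{dt}(V_t,w(X_t))=(V_t,\nabla w(X_t)V_t)=\dv w(X_0)+O_\eta(d^{3/4})\le-\delta d/2 .
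\]
For $t\in[d^{-2/5},d^{-1/4}]$ we conclude that $(V_t,w(X_t))\le d^{11/20}-\delta d^{3/5}/2<-d^{11/20}$.

Thus, for such $t$, if $X_0$ and $X_t$ both lie in $A$ then $Z_0\in\cN$ or $Z_t\in\cN$. Under $\P_\pi$, both $Z_0$ and $Z_t$ have law $\pi\otimes\psi$. If $F$ vanishes outside $A$, the Cauchy--Schwarz inequality therefore gives
\[
|\E_\pi[F(X_0)F(X_t)]|\le2\epsilon_d^{1/2}\|F\|^2,\qquad t\in[d^{-2/5},d^{-1/4}].
\]
An exponential time of rate $\lambda'=d^{1/3}$ lies in this interval with probability $1-o(1)$. By \eqref{eq:mono},
\[
\|KF\|^2\le\langle F,KF\rangle\le\langle F,K_{\lambda'}F\rangle=o(1)\|F\|^2.\qedhere
\]
\end{proof}

\subsection{The norm of the killed chain}
On $\cG$ define
\[
j_0=\log(g/d)-\tfrac12\log(\Delta U/d),\qquad\hat\rho=\rho\,e^{(1-b)j_0},\qquad\hat\nu=\one_\cG\,\hat\rho\,\pi .
\]
Then $c\nu\le\hat\nu\le C\nu$ on $\cG$. Let $\widehat Kh(x)=\E_x[h(X_\tau);\cR]$.

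\begin{proposition}\label{prop:norm}
There is a constant $C$, independent of $\eta$, such that $\|\widehat K\|_{L^2(\hat\nu)\to L^2(\hat\nu)}\le1+C\eta$ for all $d\ge d_0(\eta)$.
\end{proposition}
\begin{proof}
Let $\cR'=\cR\cap\{|a(Z_\tau)-\Delta U(X_\tau)|\le d^{3/4}\}$. The set $\cD$ is closed and invariant under $v\mapsto-v$, so $\cR'$ is invariant under time reversal, up to a null set. Hence
\begin{equation}\label{eq:rev}
\E_{\hat\nu}[h(X_\tau)^2;\cR']=\E_\pi[\hat\rho(X_\tau)h(X_0)^2;\cR']=\hat\nu(h^2\Lambda),\qquad
\Lambda(x):=\E_x\Big[\frac{\hat\rho(X_\tau)}{\hat\rho(x)};\cR'\Big].
\end{equation}
By \eqref{eq:nu} and the Lipschitz bound on $b$, on $\cR'$ we have
\[
\log\hat\rho(X_\tau)-\log\hat\rho(X_0)=(1-b(X_0))\big(\widetilde U(Z_\tau)-\widetilde U(Z_0)\big)+o(1).
\]
So \eqref{eq:mgf} gives
\[
\Lambda\le\Phi(1-b,\theta)+o(1)=\Big(\frac{\theta}{b\,(\theta+1-b)}\Big)^{1/2}+o(1).
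\]
The main term equals one if $b=1$ or $\theta=b$, and it is non-decreasing and Lipschitz in $\theta$. Therefore
\begin{equation}\label{eq:Lambda}
\Lambda\le C\ \text{ on }\cG,\qquad\Lambda\le1+C\eta+o(1)\ \text{ on }\cG\setminus A .
\end{equation}

Let $f,h\ge0$ vanish outside $\cG$ and have unit norm in $L^2(\hat\nu)$. Then $F=f\hat\rho^{1/2}$ and $H=h\hat\rho^{1/2}$ have unit norm in $L^2(\pi)$, and for any event $E$
\begin{equation}\label{eq:untilt}
\E_{\hat\nu}[f(X_0)h(X_\tau);E]\le C\,\E_\pi\big[F(X_0)H(X_\tau)e^{|D|/2};E\big].
\end{equation}
Fix $t>0$. We split $\hat\nu(f\widehat Kh)=\E_{\hat\nu}[f(X_0)h(X_\tau);\cR]$ into four parts.
\begin{enumerate}
\item The event $\cR\setminus\cR'$ contributes at most $Ce^{\ell^2/2}e^{-c\sqrt d}=o(1)$. This follows from \eqref{eq:untilt}, the Cauchy--Schwarz inequality and \eqref{eq:HW} applied to $Z_\tau\sim\pi\otimes\psi$.
\item The event $\cR'\cap\{X_\tau\notin A\}$ contributes at most $1+C\eta+o(1)$, by the Cauchy--Schwarz inequality, \eqref{eq:rev} and \eqref{eq:Lambda}.
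\item The event $\cR'\cap\{X_\tau\in A,\ |D|\le t\}$ contributes at most $Ce^{t/2}\langle F,K(\one_AH)\rangle=o(1)$, by \eqref{eq:untilt} and Lemma~\ref{lem:escape}.
\item The event $\cR'\cap\{X_\tau\in A,\ |D|>t\}$ contributes at most
\[
\sup_{x\in\cG}\P_x(\cI,\ |D|>t)^{1/2}\,\hat\nu(h^2\Lambda)^{1/2}\le Ce^{-ct},
\]
by \eqref{eq:tails}, \eqref{eq:rev} and \eqref{eq:Lambda}.
\end{enumerate}
It remains to choose $t$ with $e^{-ct}\le\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:anneal}}
\paragraph{Rare sets are avoided.}
Let $B\subset\R^{2d}$ be rare. We claim that, for $\eta$ small enough,
\begin{equation}\label{eq:avoid}
\P\big(\text{every step }k\le Nd\text{ is regular and ends outside }B\big)\to1 .
\end{equation}
Here the end of a step is the state just before the next refreshment.

First, $\P(Y_0\notin\cG)\le\nu(\cG^c)\to0$. Next, consider the event that $Y_0\in\cG$, that the steps before $k$ are regular, and that step $k$ is irregular or ends in $B$. By Lemma~\ref{lem:kill} its probability is at most
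\[
Cd\,e^{-c\ell^2}+Cd\int_\cG\widehat K^kq_{\cB\cup B}\,d\pi_{\beta_0}.
\]
Since $\pi_{\beta_0}\le\nu$, the density of $\one_\cG\pi_{\beta_0}$ with respect to $\hat\nu$ has $L^2(\hat\nu)$ norm at most $C$. By Proposition~\ref{prop:norm} and \eqref{eq:qB}, the integral is at most
\[
Ce^{C\eta Nd}\,e^{\ell^2/2}\,(\nu\otimes\psi)(\cB\cup B)^{1/2}.
\]
The exponent of $\cB$ does not depend on $\eta$, so this is exponentially small when $\eta$ is small. Summing over $k\le Nd$ proves \eqref{eq:avoid}.

\paragraph{The cooling law.}
Fix $\epsilon\in(0,\beta_0/4)$. The set $B=\{|\theta-b|>\epsilon\}\cup\{|a-\Delta U|>\epsilon d\}$ is rare, by Lemma~\ref{lem:conc}, \eqref{eq:numax} and \eqref{eq:HW}. We work on the event in \eqref{eq:avoid} for this set. We may also assume that $|\theta(Y_0)-b(Y_0)|\le\epsilon$ and $|U(Y_0)-\bar U(\beta_0)|\le\epsilon d$. Let $\zeta_k$ be the increment of $\widetilde U$ over step $k$. Then
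\[
\zeta_k=(U+j_0)(Y_{k+1})-(U+j_0)(Y_k)+O(\epsilon).
\]
We have $\log\Phi(\kappa,\theta)=\kappa(1-1/\theta)/2+O(\kappa^2)$. By \eqref{eq:mgf}, for $\kappa=\pm\epsilon$ and a suitable $C$, the process
\[
\prod_{k<n}\one\{\text{step $k$ is regular}\}\exp\Big(\kappa\zeta_k-\frac\kappa2\Big(1-\frac1{\theta(Y_k)}\Big)-C\epsilon^2\Big)
\]
is a non-negative supermartingale. Its maximum exceeds $d$ with probability at most $1/d$. Hence, with probability tending to one, for all $n\le Nd$,
\[
U(Y_n)=\bar U(\beta_0)+\frac12\sum_{k<n}\Big(1-\frac1{b(U(Y_k))}\Big)+O_N(\epsilon d).
\]
By \eqref{eq:schedule}, the sequence $\bar U(\beta_n)$ satisfies the same recursion with error $O_N(1)$. The function $1/b$ is $C/d$-Lipschitz, so Gr\"onwall's lemma gives $\max_{n\le Nd}|U(Y_n)-\bar U(\beta_n)|\le C_N\epsilon d$. Since $\epsilon$ is arbitrary, the second claim of the theorem follows.

\paragraph{Conclusion.}
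Let $B_k'=B_k\cap\{|U-\bar U(\beta_k)|\le\varepsilon d/2\}$. By \eqref{eq:nu}, $\nu(B_k')\le e^{\varepsilon d/2}\pi_{\beta_k}(B_k)\le e^{-\varepsilon d/2}$. So $\bigcup_{k\le Nd}B_k'$ is rare. By \eqref{eq:avoid} and $\pi_{\beta_0}\le\nu$, with probability tending to one the chain avoids this set up to step $Nd$. Together with the cooling law, this proves the first claim.\qed

\section{Proof of Theorem~\ref{thm:mix}}\label{sec:mix}
In this section, norms and inner products of functions are those of $L^2(\pi)$ or $L^2(\pi\otimes\psi)$, unless indicated otherwise.

\subsection{Comparison of Dirichlet forms}
Let $\cE(f)=\langle f,f-Kf\rangle$. Let $\cL=-\Delta+(\nabla U,\nabla)$, which is essentially self-adjoint on $C_c^\infty$ \cite{BGL}. The next lemma adapts the test-function argument of \cite{DMS,ADNR,LW} to the chain $(Y_k)$.

\begin{lemma}\label{lem:compare}
For $f\in L^2(\pi)$ and $\tilde f=d(d+\cL)^{-1}f$, we have $\|f-\tilde f\|^2+d^{-1}\|\nabla\tilde f\|^2\le C\,\cE(f)$.
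\end{lemma}
\begin{proof}
Let $u\in C_c^\infty(\R^d)$ and $\varphi=(v,\nabla u)$. By Dynkin's formula, $\varphi$ lies in the $L^2$ domain of $L$, with
\[
L\varphi=(v,\nabla^2u\,v)-2s_+^2\,(\nabla U,\nabla u)/g .
\]
Given $x$, this function has mean $-\cL u$ and variance at most $C(|\nabla^2u|_{\rm HS}^2+g|\nabla u|^2)$. Bochner's formula gives $\pi(|\nabla^2u|^2_{\rm HS})\le\|\cL u\|^2+M\|\nabla u\|^2$. For $h\in C_c^\infty$, integration by parts gives $\pi(gh^2)=\pi(h^2\Delta U+2h(\nabla U,\nabla h))$, and hence $\pi(gh^2)\le2Md\|h\|^2+4\|\nabla h\|^2$. Applying this to each $\partial_iu$, we obtain
\[
\|(L-\lambda)\varphi\|^2\le C\big(\|\cL u\|^2+d\|\nabla u\|^2\big).
\]

Let $G=\lambda(\lambda-L^*)^{-1}f$, so that $f-G=-L^*G/\lambda$. Since $L^*$ is dissipative, $\langle G,f-G\rangle\ge0$, and so $\cE(f)=\langle f,f-G\rangle\ge\|f-G\|^2$. Moreover $-\langle f,\cL u\rangle=\langle f,L\varphi\rangle=\langle f-G,(L-\lambda)\varphi\rangle$. Thus
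\[
\langle f,\cL u\rangle^2\le C\,\cE(f)\big(\|\cL u\|^2+d\|\nabla u\|^2\big),
\]
and by density this holds for all $u$ in the domain of $\cL$. For $u=\tilde f/d$, both $\langle f,\cL u\rangle$ and the last bracket equal $\|f-\tilde f\|^2+d^{-1}\|\nabla\tilde f\|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mix}}
\paragraph{A warm start.}
Fix a small $\epsilon\le c_*/4$. Let $\mu$ be the law of $Y_{Nd}$, and let $B=\{d\mu/d\pi>e^{\epsilon d}\}$, so that $\pi(B)\le e^{-\epsilon d}$. For $\beta$ near one, Lemma~\ref{lem:var} gives
\[
\|\pi_\beta/\pi\|^2=\mathsf Z_{2\beta-1}\mathsf Z_1/\mathsf Z_\beta^2\le e^{C(1-\beta)^2d}.
\]
By \eqref{eq:rate} and the Cauchy--Schwarz inequality, $\pi_{\beta_{Nd}}(B)\le e^{-\epsilon d/4}$ for a large enough integer $N$. Theorem~\ref{thm:anneal} then gives $\mu(B)\to0$. So $\mu$ is within $o(1)$ in total variation of a law $h\pi$ with $h\le2e^{\epsilon d}$.

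\paragraph{Decay from the warm start.}
We use a Nash-type argument, as in \cite{GMT}. Let $f=K^kh-1$ and $n_k=\|f\|^2$. Both $f$ and $\tilde f$ have mean zero, $L^1$ norm at most $2$, and supremum norm at most $2e^{\epsilon d}$. We claim that
\begin{equation}\label{eq:nash}
\cE(f)\ge(c/d)\,n_k\log(2+n_k)\qquad\text{whenever }n_k\ge1/d .
\end{equation}
If $\|f-\tilde f\|\ge\|f\|/2$, this follows from Lemma~\ref{lem:compare}, because $\log(2+n_k)\le Cd$. Otherwise $\|\tilde f\|^2\ge n_k/4$. We then apply \eqref{eq:wpi} to $\tilde f$ if $n_k\le32$, and Assumption~\ref{ass:lsi} with \eqref{eq:jensen} if $n_k>32$. In both cases
\[
n_k\log(2+n_k)\le C\|\nabla\tilde f\|^2+Ce^{-c_*d/2},
\]
and \eqref{eq:nash} again follows from Lemma~\ref{lem:compare}.

By \eqref{eq:mono}, $n_{k+1}\le\langle f,Kf\rangle=n_k-\cE(f)$. While $n_k\ge2$, the quantity $\log n_k$ therefore contracts by a factor $1-c/d$ per step, from an initial value $O(d)$. After that, $n_k$ itself contracts by such a factor until it falls below $1/d$. Each phase takes $O(d\log d)$ steps. The total variation distance to $\pi$ is non-increasing in $k$, so the first claim follows.

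\paragraph{The number of bounces.}
By \eqref{eq:avoid}, with probability tending to one the process stays in $\cD$ during the first $Nd$ steps. For the later steps, take $\eta=1$ and replace $\mu$ by $h\pi$. Each later $Y_k$ then has law at most $2e^{\epsilon d}\nu$. If $\epsilon$ is smaller than the exponent in Lemma~\ref{lem:rare}, then Lemma~\ref{lem:kill} and \eqref{eq:qB} show that all steps up to $k_d$ are regular with probability tending to one. In $\cD$ the bounce rate is at most $C\ell\sqrt d$, and the $k_d$ steps take time $O(d\ell)$ with high probability. This gives the bound $O(d^{3/2}\ell^2)$.

\paragraph{The lower bound.}
By \eqref{eq:rate} and Lemma~\ref{lem:var}, $\bar U(\beta_{Nd})-\bar U(1)\ge c_Nd$. By Theorem~\ref{thm:anneal} and Lemma~\ref{lem:conc}, the value of $U$ therefore distinguishes $Y_{Nd}$ from a sample of $\pi$ with probability tending to one.\qed

\section{Proof of Theorem~\ref{thm:sep}}\label{sec:sep}
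\paragraph{The target.}
Choose $0<t_1<t_2$ such that an exponential time of any rate in $[\lambda_1,\lambda_2]$ lies in $[t_1,t_2]$ with probability at least $1-\varepsilon$. Let $\omega_2$ be the smallest positive number with $\cos(\omega_2t_2)=0$, and let $\omega_1=\omega_2/2$. Write $d=2n$ and $x=(x^{(1)},x^{(2)})\in\R^n\times\R^n$. Set
\[
S_i(x)=\omega_i^2|x^{(i)}|^2/n,\qquad U_0=n(S_1+S_2)/2,\qquad F(S)=\frac12\sum_{i=1}^2(S_i-1-\log S_i).
\]
Let $\gamma_\beta\propto e^{-\beta U_0}$. Under $\gamma_\beta$, the vector $S=(S_1,S_2)$ concentrates exponentially at the diagonal point $(1/\beta,1/\beta)$. Under $\gamma_1$ it has density $e^{-nF+O(\log n)}$ on compact subsets of $(0,\infty)^2$.

Consider the curve
\[
\Gamma(t)=\big(1+(1/\beta_0-1)\cos^2(\omega_it)\big)_{i=1,2},\qquad0\le t\le t_2 .
\]
Both coordinates are strictly decreasing and at least one, so $F\circ\Gamma$ is strictly decreasing. Also $\Gamma_1(t)>\Gamma_2(t)$ for $t>0$. Put $F_*=F(\Gamma(t_1/2))$ and $F_1=F(\Gamma(t_1))<F_*$. Choose $\epsilon>0$ such that $\Gamma_1-\Gamma_2>\epsilon$ on $[t_1/2,t_2]$, and let
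\[
\mathcal O=\{F<F_*,\ S_1-S_2>\epsilon\},\qquad\Sigma=\{F\le F_*,\ S_1-S_2=\epsilon\}.
\]
The compact set $\Sigma$ meets neither the diagonal nor the curve $\Gamma$. Choose $W\in C_c^\infty((0,\infty)^2)$ with $W\ge0$ and $W\ge F_*$ on $\Sigma$, whose support also misses the diagonal and the curve. Define
\[
U=U_0+nW(S),\qquad\Omega=\{x:S(x)\in\mathcal O\}.
\]
By construction, $\Gamma(t)\in\mathcal O$ for $t\in[t_1,t_2]$, and $F+W\ge F_*$ on $\partial\mathcal O$.

\paragraph{The assumptions hold.}
Assumption~\ref{ass:smooth} holds because $S$ is a quadratic function of $x/\sqrt d$ and $W$ has compact support. Let $\beta\in[\beta_0/2,2]$. Since $W\ge0$ vanishes near the diagonal, we have $\|\pi_\beta-\gamma_\beta\|_{\rm TV}\le e^{-cd}$, and $\gamma_\beta\le\pi_\beta$ wherever $W(S)=0$. In particular $\pi(\Omega)\to0$.

Let $\phi$ be a smooth function of $S$, with values in $[0,1]$, which vanishes on the support of $W$ and equals one outside a compact set disjoint from the diagonal. Let $\|f\|_\infty=1$. The function $t\log t$ is H\"older continuous on $[0,1]$. Together with the Gaussian log-Sobolev inequality, this gives
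\begin{align*}
\Ent_{\pi_\beta}(f^2)\le\Ent_{\gamma_\beta}(f^2\phi^2)+e^{-cd}
&\le C\gamma_\beta\big(\phi^2|\nabla f|^2+|\nabla\phi|^2\big)+e^{-cd}\\
&\le C\pi_\beta(|\nabla f|^2)+e^{-c'd}.
\end{align*}
This is Assumption~\ref{ass:lsi}.

\paragraph{RHMC enters $\Omega$.}
We may start from $\gamma_{\beta_0}\otimes\psi$. The Hamiltonian flow of $U_0$ is
\[
x^{(i)}_t=\cos(\omega_it)\,x^{(i)}+\omega_i^{-1}\sin(\omega_it)\,v^{(i)}.
\]
By the law of large numbers, $\sup_{t\le t_2}|S(x_t)-\Gamma(t)|\to0$ in probability. So, with probability tending to one, $S(x_t)$ misses the support of $W$, and $x_t$ is also the flow of $U$ up to time $t_2$.

Condition on the first refreshment occurring at a time $t\in[t_1,t_2]$. The position is then within $o(1)$ in total variation of the centred Gaussian law with block variances $\Gamma_i(t)/\omega_i^2$. Let $\mu$ be this law conditioned on $|S-\Gamma(t)|\le n^{-1/4}$, an event of probability $1-o(1)$. Comparing the Gaussian densities shows that $\mu\le e^{nF_1+o(n)}\pi$. Moreover $\mu(\Omega)=1$.

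\paragraph{RHMC stays in $\Omega$.}
Put $c=(F_*-F_1)/8$. Since $F+W\ge F_*$ on $\partial\mathcal O$, a small compact neighbourhood $\mathcal S$ of $\partial\mathcal O$ satisfies $\pi(S\in\mathcal S)\le e^{-n(F_1+4c)}$. Let $\chi\ge0$ be a smooth function of $S$ that equals one on $\partial\mathcal O$ and is supported in $\mathcal S$. For the stationary process, the probability that $S$ hits $\partial\mathcal O$ within time $t_*$ is at most
\[
\pi(\chi)+t_*\,(\pi\otimes\psi)\big(|(v,\nabla_x\chi)|\big)\le C(1+t_*)\,e^{-n(F_1+4c)}.
\]
For the process started from $\mu\otimes\psi$, this probability is larger by a factor of at most $e^{nF_1+o(n)}$. With $t_*=e^{cd}=e^{2cn}$ it tends to zero. Hence the lower limit in the theorem is at least $e^{-\lambda t_1}-e^{-\lambda t_2}$, which proves both claims.\qed

\appendix
\section{Auxiliary results}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}
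Assumptions~\ref{ass:smooth} and~\ref{ass:lsi} are in force. For any probability measure $\mu$, Jensen's inequality for the measure $f^2\mu/\mu(f^2)$ gives
\begin{equation}\label{eq:jensen}
\Ent_\mu(f^2)\ge\mu(f^2)\log\frac{\mu(f^2)}{\mu(|f|)^2}.
\end{equation}

\begin{lemma}\label{lem:var}
There are constants $R,c_1>0$ such that, for all $\beta\in[\beta_0/2,2]$,
\[
\pi_\beta(|x|>R\sqrt d)\le e^{-d},\qquad\pi_\beta(|x|^8)\le Cd^4,\qquad c_1d\le\Var_{\pi_\beta}(U)\le Cd .
\]
Moreover, for bounded $f\in H^1(\pi_\beta)$,
\begin{equation}\label{eq:wpi}
\Var_{\pi_\beta}(f)\le C\pi_\beta(|\nabla f|^2)+Ce^{-c_*d}\|f\|_\infty^2 .
\end{equation}
\end{lemma}
\begin{proof}
From $m|x|^2-Md\le U\le M|x|^2/2$ we get $\pi_\beta(e^{\beta m|x|^2/2})\le e^{Cd}$. This gives the first two bounds.

Let $f_\pm$ be the positive and negative parts of $f$ minus its median. Each vanishes on a set of measure at least $1/2$, so $\Ent_{\pi_\beta}(f_\pm^2)\ge\pi_\beta(f_\pm^2)\log2$ by \eqref{eq:jensen}. Applying Assumption~\ref{ass:lsi} to $f_\pm$ and adding gives \eqref{eq:wpi}.

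Now apply \eqref{eq:wpi} to $\min\{U,MR^2d/2\}$ and use $|\nabla U|\le M|x|$. The truncation changes $U$ by $o(1)$ in $L^2(\pi_\beta)$, so $\Var_{\pi_\beta}(U)\le Cd$.

For the lower bound let $\zeta=\beta(x,\nabla U)-d$. Integration by parts gives $\pi_\beta(\zeta f)=\pi_\beta((x,\nabla f))$. Taking $f=1$, $U$ and $\zeta$ in turn yields $\pi_\beta(\zeta)=0$, $\pi_\beta(\zeta U)=d/\beta$ and $\pi_\beta(\zeta^2)\le Cd$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

Since $\partial_\beta^2\log\mathsf Z_\beta=\Var_{\pi_\beta}(U)$, the lemma implies
\begin{equation}\label{eq:subg}
\log\pi_\beta\big(e^{t(U-\bar U(\beta))}\big)\le Ct^2d\qquad\text{for }\beta\in[3\beta_0/4,3/2],\ |t|\le\beta_0/4 .
\end{equation}

\begin{lemma}\label{lem:conc}
There is $c_0>0$ with the following property. For every $\epsilon>0$ and $\beta\in[\beta_0,1]$, outside a set of $\pi_\beta$-measure $e^{-c_\epsilon d}$,
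\[
|x|\le R\sqrt d,\qquad\min\{g,\Delta U\}\ge4c_0d,\qquad|\theta-\beta|\le\epsilon,\qquad|U-\bar U(\beta)|\le\epsilon d,\qquad|b-\beta|\le\epsilon .
\]
\end{lemma}
\begin{proof}
The last two bounds follow from \eqref{eq:subg} and the Lipschitz property of $b$.

Let $w(x)=x$ or $w=\nabla U$. For small $|t|$, the map $x\mapsto x+tw(x)$ is a diffeomorphism of $\R^d$. A change of variables and a Taylor expansion give
\begin{align*}
1&=\pi_\beta\big(e^{-\beta[U(x+tw)-U(x)]}\det(I+t\nabla w)\big)\\
&\ge e^{-Ct^2d}\,\pi_\beta\big(e^{t[\dv w-\beta(\nabla U,w)]};\ |x|\le R\sqrt d\big).
\end{align*}
Hence, for any $\epsilon'>0$, we have $|x|\le R\sqrt d$ and $|\dv w-\beta(\nabla U,w)|\le\epsilon'd$ outside an exponentially small set. The choice $w=x$, $\epsilon'=1/2$ gives $(x,\nabla U)\ge d/2$, and so $g\ge d/(4R^2)$. The choice $w=\nabla U$ then gives $|\theta-\beta|\le4R^2\epsilon'$. For small $\epsilon'$ it follows that $\Delta U\ge\beta_0g/2$.
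\end{proof}

\begin{lemma}\label{lem:relax}
For every $\delta>0$ there is $T$, independent of $d$, such that for all $\beta\in[3\beta_0/4,3/2]$
\[
\pi_\beta\big(Q_T^\beta U>\bar U(\beta)+\delta d\big)\le e^{-c_*d/2}.
\]
Moreover, $\|\nabla^kQ^\beta_tU(x)\|\le C_Td^{1-k/2}$ for $k=1,2,3$, $t\le T$ and $|x|\le2R\sqrt d$.
\end{lemma}
\begin{proof}
Suppose that the event has larger probability. Let $h$ be the density, with respect to $\pi_\beta$, of $\pi_\beta$ conditioned on it. Then $h_t=Q^\beta_th\le e^{c_*d/2}$. By Assumption~\ref{ass:lsi}, the entropy $H(t)=\Ent_{\pi_\beta}(h_t)$ satisfies
\[
H'(t)=-4\pi_\beta\big(|\nabla\sqrt{h_t}|^2\big)\le-\frac4{C_*}(H(t)-1).
\]
So $H(T)\le c_*d\,e^{-4T/C_*}+1$. By reversibility, the entropy inequality and \eqref{eq:subg}, for $0<t\le\beta_0/4$,
\[
\delta d\le\pi_\beta(h_TU)-\bar U(\beta)\le H(T)/t+Ctd .
\]
This is impossible if we choose first $t$ small and then $T$ large, both in terms of $\delta$.

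For the derivatives, write $U(x)=d\,u(x/\sqrt d)$. In the variable $x/\sqrt d$, the diffusion has drift $-\beta\nabla u$ and additive noise $\sqrt{2/d}\,dB_t$. The first three derivatives of the drift are bounded independently of $d$. By Gr\"onwall's lemma, the first three derivatives of the stochastic flow are bounded by $C_T$ in operator norm. For starting points in the ball of radius $2R$, the mean of $|\nabla u|$ along the flow is also at most $C_T$. The chain rule and rescaling give the claim.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ABKR} S. Agrawal, J. Bierkens, K. Kamatani and G. O. Roberts. Transient regime of piecewise deterministic Monte Carlo algorithms. arXiv:2509.16062, 2025.
\bibitem{ADW} C. Andrieu, P. Dobson and A. Q. Wang. Subgeometric hypocoercivity for piecewise-deterministic Markov process Monte Carlo methods. \emph{Electron. J. Probab.} 26, 2021.
\bibitem{ADNR} C. Andrieu, A. Durmus, N. N\"usken and J. Roussel. Hypocoercivity of piecewise deterministic Markov process-Monte Carlo. \emph{Ann. Appl. Probab.} 31, 2021.
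\bibitem{AL} C. Andrieu and S. Livingstone. Peskun--Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. \emph{Ann. Statist.} 49, 2021.
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BN} B. A. Berg and T. Neuhaus. Multicanonical ensemble: a new approach to simulate first-order phase transitions. \emph{Phys. Rev. Lett.} 68, 1992.
\bibitem{BKR} J. Bierkens, K. Kamatani and G. O. Roberts. High-dimensional scaling limits of piecewise deterministic sampling algorithms. \emph{Ann. Appl. Probab.} 32, 2022.
\bibitem{BS} N. Bou-Rabee and J. M. Sanz-Serna. Randomized Hamiltonian Monte Carlo. \emph{Ann. Appl. Probab.} 27, 2017.
\bibitem{BVD} A. Bouchard-C\^ot\'e, S. J. Vollmer and A. Doucet. The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method. \emph{J. Amer. Statist. Assoc.} 113, 2018.
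\bibitem{CGG} P. Cattiaux, I. Gentil and A. Guillin. Weak logarithmic Sobolev inequalities and entropic convergence. \emph{Probab. Theory Related Fields} 139, 2007.
\bibitem{CRR} O. F. Christensen, G. O. Roberts and J. S. Rosenthal. Scaling limits for the transient phase of local Metropolis--Hastings algorithms. \emph{J. R. Stat. Soc. B} 67, 2005.
\bibitem{DPBD} G. Deligiannidis, D. Paulin, A. Bouchard-C\^ot\'e and A. Doucet. Randomized Hamiltonian Monte Carlo as scaling limit of the bouncy particle sampler and dimension-free convergence rates. \emph{Ann. Appl. Probab.} 31, 2021. arXiv:1808.04299.
\bibitem{DMS} J. Dolbeault, C. Mouhot and C. Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. \emph{Trans. Amer. Math. Soc.} 367, 2015.
\bibitem{GMT} S. Goel, R. Montenegro and P. Tetali. Mixing time bounds via the spectral profile. \emph{Electron. J. Probab.} 11, 2006.
\bibitem{HMRW} B. Huang, S. Mohanty, A. Rajaraman and D. X. Wu. Weak Poincar\'e inequalities, simulated annealing, and sampling from spherical spin glasses. \emph{Proc. STOC}, 2025.
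\bibitem{LL1} J. Lu and Y. Luo. Windowed thinning and query complexity for the bouncy particle and Zigzag samplers. arXiv:2607.28413, 2026.
\bibitem{LL2} J. Lu and Y. Luo. Entropy hypocoercivity and query complexity for the bouncy particle sampler. arXiv:2610.25354, 2026.
\bibitem{LW} J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. \emph{Ann. Appl. Probab.} 32, 2022.
\bibitem{Mon} P. Monmarch\'e. Piecewise deterministic simulated annealing. \emph{ALEA} 13, 2016.
\bibitem{Mou} E. Mourre. Absence of singular continuous spectrum for certain self-adjoint operators. \emph{Comm. Math. Phys.} 78, 1981.
\bibitem{PSV} G. C. Papanicolaou, D. Stroock and S. R. S. Varadhan. Martingale approach to some limit theorems. \emph{Duke Turbulence Conference}, Duke Univ. Math. Ser. III, 1977.
\bibitem{PdW} E. A. J. F. Peters and G. de With. Rejection-free Monte Carlo sampling for general potentials. \emph{Phys. Rev. E} 85, 2012.
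\bibitem{Rugh} H. H. Rugh. Dynamical approach to temperature. \emph{Phys. Rev. Lett.} 78, 1997.
\bibitem{SK} H. Shiba and K. Kamatani. Diffusive scaling limits of Forward Event-Chain Monte Carlo: provably efficient exploration with partial refreshment. arXiv:2602.17087, 2026.
\bibitem{SSCF} M. Sutton, R. Salomone, A. Chevallier and P. Fearnhead. Continuously tempered PDMP samplers. \emph{NeurIPS}, 2022.
\end{thebibliography}

\end{document}
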